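\documentclass[pre,aps,12pt]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\D}{\mathbb{D}}
\newcommand{\Prob}{\mbox{\rm Prob}}
\newcommand{\La}{\left\langle}
\newcommand{\Ra}{\right\rangle}

\begin{document}

\title{A Direct Proof of Consistency for Mutual Information Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The recovery of a class label shared by two signals, by maximizing the mutual
information between their encodings, is reconsidered. If the label accounts
for all of the dependence between the signals, encodings which lose no mutual
information determine it (Urbanczik, cond-mat/0305254). I derive this theorem
from a single application of the inequality between the geometric and the
arithmetic mean, using nothing from information theory beyond the definition
of mutual information. The same line of calculation names the decoder and
shows that encodings which lose $\Delta$ bits still yield the label with
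probability at least $2^{-\Delta}$.
\end{abstract}
\maketitle

\section{Introduction}

When one object is observed through two channels, each observation can take
the place of a supervisor for the other. Becker and Hinton \cite{Beck92}
turned this into a learning rule, in which the two signals are encoded
separately and the encoders are adjusted to make the mutual information of
their outputs large. The rule never refers to the class of the object, so it
is not obvious that it will find this class.

Urbanczik \cite{Urb03} proved that it does, provided that the class is a
function of either signal and that the signals are independent within each
class. His proof combines the data processing inequality with the chain rule
to show that a conditional mutual information vanishes. This is translated
into a conditional independence, and a comparison with the support of the data
then forces certain conditional probabilities to be zero or one.

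The shortest alternative I know of is the kind of reasoning customary in the
theory of common information \cite{Gac73,Wyn75}. If $T$ is the class, $H$
denotes entropy, and $U,V$ are encodings which lose no information, then
$H(T)=I(U;V)\leq I(U;T)=H(T)-H(T|U)$, and so $H(T|U)=0$. This is quick to
write down because the work is done elsewhere. The inequality is data
processing for the Markov chain $U,T,V$. Its usual proof expands a mutual
information in two ways by the chain rule and obtains the sign of a
conditional mutual information from Jensen's inequality \cite{Cov06}. One
further needs the decomposition of $I(U;T)$ into entropies, and a lemma which
turns a vanishing conditional entropy into a decoder. More recent analyses of
learning from two views likewise build on the calculus of information measures
\cite{Tsa21}, or else on convex duality \cite{Kon18} or sufficient statistics
\cite{Xu25}.

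The point of this paper is that one can keep the use of Jensen's inequality
and drop all the other information theoretic steps. The information lost by
the encodings is given by the geometric mean of a certain ratio, and the
arithmetic mean of that ratio is the probability of guessing the class
correctly. No conditional entropy or conditional information appears, and no
case of equality has to be analyzed.

I first state the model and the theorem, then draw the consequences for
learning from examples, and close with the limits of the argument. The proof
is given in the appendix and consists of Eqs.~(\ref{factor}) and
(\ref{proof}).

\section{General Characteristics}

Writing $\La\cdot\Ra$ for the average over the data, the mutual information of
two signals is
\begin{equation}
I(X_1;X_2)=\La \log_2\frac{p(X_1,X_2)}{p(X_1)\,p(X_2)}\Ra . \label{minf}
\end{equation}
In the model of Ref.~\cite{Urb03} two teachers $\tau_1,\tau_2$ sort the
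signals into finitely or countably many classes, and
\begin{equation}
p(x_1,x_2)=\frac{\delta_{\tau_1(x_1),\tau_2(x_2)}}{z_{\tau_1(x_1)}}\,
p(x_1)\,p(x_2), \label{distr}
\end{equation}
where $z_k=\Prob[\tau_i(X_i)=k]>0$ for $i=1,2$. The teachers thus agree with
probability one, and I call their common value $T$. Inserting (\ref{distr})
into (\ref{minf}) gives
\begin{equation}
I(X_1;X_2)=-\La\log_2 z_T\Ra , \label{total}
\end{equation}
which I assume to be finite. For finitely many classes this is automatic.

The students $\sigma_1,\sigma_2$ are any measurable mappings of the respective
signals, with discrete or continuous outputs. The information they lose is
\begin{equation}
\Delta=I(X_1;X_2)-I(\sigma_1(X_1);\sigma_2(X_2)).
\end{equation}
Let $\phi_i(u)$ be the most probable class given $\sigma_i(X_i)=u$, taking the
first one in case of a tie. The theorem of Ref.~\cite{Urb03}, with the decoder
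made explicit, states that $\Delta=0$ implies
\begin{equation}
\tau_i(X_i)=\phi_i(\sigma_i(X_i)),\qquad i=1,2, \label{perm}
\end{equation}
with probability one. In the appendix I show that for every pair of students
the errors $\epsilon_i=\Prob[\phi_i(\sigma_i(X_i))\neq T]$ obey
\begin{equation}
1-\epsilon_i\;\geq\;2^{-\Delta}. \label{bound}
\end{equation}
Setting $\Delta=0$ yields (\ref{perm}). The bound also shows that
$\Delta\geq0$, so the teachers, which have $\Delta=0$, do maximize the mutual
information. Further, since every class has positive probability, the mapping
$\phi_i$ in (\ref{perm}) is onto. If student and teacher have the same finite
number of outputs, it is therefore just a relabeling.

The two provisos made above are tacit in Ref.~\cite{Urb03}, and neither can be
removed. Changing a student on a null set does not affect the mutual
information, so (\ref{perm}) can only be asserted with probability one. And
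whenever (\ref{total}) is infinite, students who copy the teachers except for
merging two of the classes also have infinite mutual information, although
they do not determine $T$.

Equality holds in (\ref{bound}) if equiprobable classes are merged in groups
of $n$ by both students in the same way, since then $\Delta=\log_2 n$ and
$1-\epsilon_i=1/n$. I do not claim the bound itself as new. It can also be
obtained by combining data processing with a known relation between
conditional entropy and error probability \cite{Fed94}, and Tsai et al.\
\cite{Tsa21} give bounds of this form for self-supervised learning. What is
offered here is the direct derivation.

\section{Learning Curves}

Nothing in this section is needed for (\ref{perm}) or (\ref{bound}). Its
purpose is to make precise the passage from these statements to learning from
a training set $\D$ of $m$ independent examples. Let the students have $K$
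output values and be chosen from a set $\mathcal S$ of pairs which contains
$\tau=(\tau_1,\tau_2)$. Learning means picking a pair $\sigma\in\mathcal S$
which maximizes $I(\D,\sigma)$, the mutual information of the $K\times K$
matrix of output frequencies on $\D$.

Assume that, almost surely, these frequencies converge to the corresponding
probabilities uniformly on $\mathcal S$. Under the usual measurability
condition this is the case if the events
$\{\sigma_1(x_1)=u,\,\sigma_2(x_2)=v\}$ form a family of finite VC dimension
\cite{Vap71}. It covers the perceptrons of Ref.~\cite{Urb03} in any fixed
input dimension, because there each event is an intersection of at most four
half spaces. Mutual information is uniformly continuous on the compact set of
$K\times K$ probability matrices, so the supremum $\eta_m$ over $\mathcal S$
of the absolute difference between its empirical and its true value tends to
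zero. Comparing a maximizer with $\tau$ gives $\Delta\leq2\eta_m$, and by
(\ref{bound})
\begin{equation}
\epsilon_i\leq 1-2^{-2\eta_m}\longrightarrow 0
\end{equation}
almost surely. So the procedure is consistent.

For finite $\mathcal S$ the calculation in the appendix also gives a rate,
because the arithmetic mean of a product over independent examples factorizes.
Fix a pair $\sigma$ with outputs $U,V$. The second inequality in (\ref{proof})
uses only that $p(v|u)$ is normalized, so
\begin{equation}
\La z_T\,t(V|U)/p(V)\Ra\leq1-\epsilon_1 \label{any}
\end{equation}
for any stochastic matrix $t(v|u)$. Let hats denote frequencies on $\D$, with
$\hat p(v|u)$ uniform if $u$ does not occur, and let $\mu$ index the examples.
The inequality of the means gives $\prod_\mu p(V^\mu)/\hat p(V^\mu)\leq1$, and
hence
\begin{equation}
2^{m[I(\D,\sigma)-I(\D,\tau)]}\leq AB,\qquad
A=\prod_\mu\frac{z_{T^\mu}\,\hat p(V^\mu|U^\mu)}{p(V^\mu)},\qquad
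B=\prod_\mu\frac{\hat z_{T^\mu}}{z_{T^\mu}} .
\end{equation}
As in the method of types \cite{Cov06}, we bound $A$ by a sum over the at most
$(m+1)^{K^2}$ possible values $t$ of the matrix $\hat p(v|u)$. Then
(\ref{any}) yields $\La A\Ra\leq(m+1)^{K^2}(1-\epsilon_1)^m$. In the same way
$\La B\Ra\leq(m+1)^K$, since $\La s_T/z_T\Ra=1$ for every fixed probability
vector $s$. By the Markov and Cauchy--Schwarz inequalities,
\begin{equation}
\Prob[I(\D,\sigma)\geq I(\D,\tau)]\leq\sqrt{\La A\Ra\La B\Ra}
\leq(m+1)^{K^2}e^{-m\epsilon_1/2},
\end{equation}
and by symmetry $\epsilon_1$ may be replaced by $\max_i\epsilon_i$. A union
bound over $\mathcal S$ now shows that, with probability at least $1-\gamma$,
every maximizer satisfies
\begin{equation}
\max_i\epsilon_i\leq\frac{2}{m}
\left(\ln\frac{|\mathcal S|}{\gamma}+K^2\ln(m+1)\right).
\end{equation}

\section{Conclusion}

For the data model (\ref{distr}), the fact that information preserving
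students determine the teachers comes down to comparing two means of one
random variable. The comparison treats exact and approximate maximizers alike,
and it puts no restriction on the outputs of the students.

The argument does rely on the signals being independent within each class. If
they share further structure, students can gain mutual information without
learning the class. Also, I have not touched on the replica symmetric learning
curves of Ref.~\cite{Urb03}, which are presented there as an approximation
rather than as a theorem. Upper bounds on the error such as those above do not
locate the phase transitions found in that calculation.

\appendix
\section*{Appendix}

We prove (\ref{bound}), and with it (\ref{perm}). The one fact required is
that the geometric mean of a positive random variable $W$ does not exceed its
arithmetic mean, $2^{\La\log_2W\Ra}\leq\La W\Ra$.

Let $U=\sigma_1(X_1)$ and $V=\sigma_2(X_2)$, and write $k,u,v$ for the values
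of $T,U,V$. Integrating (\ref{distr}) over the signals which produce these
values gives
\begin{equation}
z_k\,p(k,u,v)=p(k,u)\,p(k,v). \label{factor}
\end{equation}
Now take $W=z_T\,p(V|U)/p(V)$. By (\ref{minf}) and (\ref{total}) we have
$\La\log_2W\Ra=-\Delta$, and so
\begin{equation}
2^{-\Delta}\;\leq\;\La W\Ra
\;=\;\sum_{k,u,v}p(k,u)\,p(k|v)\,p(v|u)
\;\leq\;\sum_u\max_k\,p(k,u)
\;=\;1-\epsilon_1 . \label{proof}
\end{equation}
The first equality is (\ref{factor}). For the next step, replace $p(k,u)$ by
its maximum over $k$ and sum the other two factors to one, first over $k$ and
then over $v$. The last equality is the definition of $\phi_1$; the maximum is
attained because $\sum_kp(k,u)$ is finite. Exchanging the two students gives
the bound on $\epsilon_2$, and this completes the proof.

For outputs which are not discrete only the notation changes. Read the sums
over $u$ and $v$ as integrals with respect to the distributions of $U$ and
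$V$, and each $p$ as a density relative to these measures. Then $p(k,u)$ is
the conditional probability of $T=k$ given $U=u$, and $\phi_1$ is measurable
since there are only countably many classes. Equation (\ref{factor}) provides
the joint density because, by (\ref{distr}), its integrated form holds on
every product of measurable sets of outputs.

The triple sum in (\ref{proof}) is the success rate of someone who sees $u$,
draws a guess $v$ at the other output, and from $v$ draws a guess at the
class. Products of class posteriors are also used, to measure the agreement of
two predictors, by Kong and Schoenebeck \cite{Kon18}. For constant students
(\ref{proof}) reduces to the classical estimate
$2^{-H(T)}\leq\sum_kz_k^2\leq\max_kz_k$, and the use of the two means is
borrowed from the standard proof of that estimate \cite{Cov06}.

\begin{thebibliography}{10}

\bibitem{Beck92}
S.~Becker and G.~Hinton.
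Self-organizing neural network that discovers surfaces in random-dot
stereograms.
{\em Nature}, 355:161--163, 1992.

\bibitem{Urb03}
R.~Urbanczik.
Learning curves for mutual information maximization.
arXiv:cond-mat/0305254, 2003.

\bibitem{Gac73}
P.~G\'acs and J.~K\"orner.
Common information is far less than mutual information.
{\em Problems of Control and Information Theory}, 2:149--162, 1973.

\bibitem{Wyn75}
A.~Wyner.
The common information of two dependent random variables.
{\em IEEE Trans. Inform. Theory}, 21:163--179, 1975.

\bibitem{Cov06}
T.~Cover and J.~Thomas.
{\em Elements of Information Theory}, 2nd edition, Chapters 2 and 11.
Wiley, 2006.

\bibitem{Tsa21}
Y.-H.~H. Tsai, Y.~Wu, R.~Salakhutdinov, and L.-P. Morency.
Self-supervised learning from a multi-view perspective.
In {\em ICLR}, 2021. arXiv:2006.05576.

\bibitem{Kon18}
Y.~Kong and G.~Schoenebeck.
Water from two rocks: Maximizing the mutual information.
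arXiv:1802.08887, 2018.

\bibitem{Xu25}
X.~Xu and L.~Zheng.
Separable computation of information measures.
arXiv:2501.15301, 2025.

\bibitem{Fed94}
M.~Feder and N.~Merhav.
Relations between entropy and error probability.
{\em IEEE Trans. Inform. Theory}, 40:259--266, 1994.

\bibitem{Vap71}
V.~Vapnik and A.~Chervonenkis.
On the uniform convergence of relative frequencies of events to their
probabilities.
{\em Theory Probab. Appl.}, 16:264--280, 1971.

\end{thebibliography}

\end{document}
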